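# Short Proofs of Two Local–Global Theorems for Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Lovász, Newman, Rabani, Rabinovich, and Vempala constructed $n$-point metrics that need distortion $\Omega(\log n)$ to embed into $\ell_1$, although every subspace of size $n^{1-\delta}$ embeds with distortion $O(1/\delta^3)$. We give a short proof of this theorem and of its Euclidean version. The proof yields the optimal local bound $O(1/\delta)$ for $\ell_1$, which was known by a longer argument. Its main step is to cover a sparse graph by pseudoforests instead of forests. This takes one application of Hall's theorem, and it lets us use a random regular graph without altering it. We also give a short deterministic proof of the companion upper bound of Arora et al. for baseline classes of metrics.

**Key words.** metric embeddings, local–global phenomena, expanders, pseudoforests

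**AMS subject classifications.** 46B85, 05C12, 05C80

## 1. Introduction

How far from $\ell_1$ can a finite metric space be if all of its small subspaces are close to $\ell_1$? Arora et al. [2] asked this question in connection with lift-and-project relaxations of the sparsest cut problem, and they answered it from both sides. The purpose of this paper is to simplify the proofs of their two answers.

Our main subject is the lower bound [2, Theorem 3.9]. It says that an $n$-point metric can require distortion $\Omega(\log n)$ in $\ell_1$ while all its subspaces of size $n^{1-\delta}$ require only $O(1/\delta^3)$. For $\ell_2$ the corresponding bounds are $\Omega(\sqrt{\log n})$ and $O(1/\delta^{3/2})$. We prove both statements (Theorem 3.3), with local distortions $O(1/\delta)$ and $O(1/\sqrt\delta)$, and with one metric serving for all $\delta$.

As in [2], the metric comes from an expander whose small subgraphs have barely more edges than vertices. Earlier proofs embed such a subgraph by deleting random edges until a forest remains. If each edge is deleted with probability at most $1/L$, this is possible only when every cycle has length at least $L$. The random graph therefore has to be cleared of short cycles, and its expansion has to survive the clearing.

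We allow one cycle to remain in each component. Such graphs, called *pseudoforests*, are almost as easy to embed as forests. The edge deletions can now be found by a single application of Hall's theorem. Moreover, no condition on girth is needed, so the union of ten random permutations can be used as it is. One union bound gives both its expansion and its local sparsity.

We also treat the upper bound [2, Theorem 3.1]. It says that if all $m$-point subspaces of an $n$-point metric are $\gamma$-close to a baseline class, such as $\ell_1$, then the whole metric is $O(\gamma (n/m)^2)$-close to that class. We obtain the exponent $\log_2 3<2$ by repeatedly halving the space (Theorem 3.1).

**Earlier work.** The lower bound in [2] starts from an Erdős–Rényi graph and a sparsity estimate like that of [1]. It repairs the graph in three rounds of deletions. It then finds random spanning trees by linear programming duality and a matching argument, and it invokes theorems on spanners and on embeddings of $k$-outerplanar graphs.

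The closest later work is that of Charikar, Makarychev, and Makarychev [5], who determined the optimal tradeoff for $\ell_1$ when the local distortion is bounded away from 1. The order of magnitude in Theorem 3.3 is thus theirs; what we offer is the proof. They start from a locally sparse expander of large girth, decompose its small subgraphs along long paths, and build random multicuts by induction. We borrow from them the use of the transform $1-e^{-t/L}$ of the graph metric, and the passage from a subset to its neighborhood. Mendel and Naor [12] and Eskenazis, Mendel, and Naor [7] study related embeddings for random regular graphs, again through the random spanning trees of [2].

Several other ingredients are classical. The connection between edge density, orientations, and pseudoforests goes back to [8, 14]. Proving expansion by a union bound is standard (see [10]), and the distortion bound for expanders is from [3, 11]. In the upper bound, attaching a point to its nearest neighbor is the idea of [2], where it is averaged over random orderings. We combine it with Borůvka's nearest-neighbor forest [4] and the two-coloring argument behind Ore's bound on dominating sets [13].

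## 2. Preliminaries

Metric spaces are finite, and distinct points may be at distance zero. Logarithms are to base 2 unless indicated otherwise. All implied constants are absolute.

The restriction of a metric $d$ to a subset $Q$ is denoted by $d^Q$. For a class $\mathcal C$ of metrics, $\operatorname{dist}(d\hookrightarrow\mathcal C)$ is the infimum of the numbers $K\ge1$ such that $d\le\rho\le Kd$ for some $\rho\in\mathcal C$ on the same points.

The *cut metric* of a set $S$ is $\delta_S(x,y)=|1_S(x)-1_S(y)|$. We use three elementary facts (see [6]).

- The $\ell_1$ metrics are exactly the nonnegative combinations of cut metrics. In particular, the probability that a random partition separates $x$ from $y$ is an $\ell_1$ metric, since a single partition contributes half the sum of the cut metrics of its parts.
- Every $\ell_2$ metric is an $\ell_1$ metric, since $\|z\|_2$ is proportional to $\mathrm E|\langle g,z\rangle|$ for a standard Gaussian vector $g$.
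- If $\rho=\sum_S a_S\delta_S$ with $a_S\ge0$, then $\sqrt\rho$ is an $\ell_2$ metric, by the map $x\mapsto(\sqrt{a_S}\,1_S(x))_S$.

We write NEG for the class of metrics whose square root is an $\ell_2$ metric.

Following [2], a class of metrics is *baseline* if it has a nonzero member and is closed under relabeling points, nonnegative linear combinations, restriction, and *cloning* (adding a copy of a point at distance zero from it). Such a class contains every cut metric: restrict a nonzero member to two points at positive distance, rescale, and clone.

Graphs may have loops and parallel edges. The shortest path distance in $H$ is $d_H$, and it is infinite between different components. A set of vertices *spans* the edges that have both ends in it. A *pseudoforest* is a graph with at most one cycle in each component.

The only other result we need is **Hall's theorem** [9]: a finite indexed family of finite sets has a system of distinct representatives if, for every $k$, any $k$ of the sets together contain at least $k$ elements.

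## 3. Local versus global distortion

### 3.1. Upper bounds—Halving the space

**Theorem 3.1.** *Let $\mathcal C$ be a baseline class, let $1\le m\le n$, and let $\gamma\ge1$. If $d$ is an $n$-point metric with $\operatorname{dist}(d^Q\hookrightarrow\mathcal C)\le\gamma$ for every $m$-point subset $Q$, then*
$$\operatorname{dist}(d\hookrightarrow\mathcal C)\le 6\gamma\,(n/m)^{\log 3}\le 6\gamma\,(n/m)^2 .$$

**Lemma 3.2.** *Let $\mathcal C$ be a baseline class, and let $d$ be a metric on a set $X$ with $|X|\ge2$. There is a nonempty $A\subset X$ with $|A|\le|X|/2$ such that*
$$\operatorname{dist}(d\hookrightarrow\mathcal C)+1\le 3\big(\operatorname{dist}(d^A\hookrightarrow\mathcal C)+1\big).$$

*Proof.* List the pairs of distinct points in order of nondecreasing distance, and let each point choose the first pair containing it. The chosen pairs form a forest, because the last pair of a cycle would be chosen by neither of its ends. Color the forest properly with two colors, and let $A$ be the smaller color class.

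For $x\in A$ put $x'=x$. For $x\notin A$ let $x'\in A$ be the other point of the pair chosen by $x$. In both cases $d(x,x')\le d(x,y)$ for all $y\neq x$. Hence $d(x',y')\le3d(x,y)$ for $x\ne y$.

Suppose that $\rho\in\mathcal C$ satisfies $d^A\le\rho\le Kd^A$. For $x\neq y$ define
$$\rho^*(x,y)=d(x,x')+\rho(x',y')+d(y',y).$$
This metric arises from $\rho$ by cloning and adding $\sum_x d(x,x')\delta_{\{x\}}$, so it lies in $\mathcal C$. The triangle inequality and the bounds above give $d\le\rho^*\le(3K+2)d$. ∎

*Proof of Theorem 3.1.* After at most $\lceil\log(n/m)\rceil$ applications of Lemma 3.2, at most $m$ points remain. The distortion is therefore at most $(\gamma+1)3^{\lceil\log(n/m)\rceil}\le 6\gamma(n/m)^{\log3}$. ∎

### 3.2. Lower bounds—Pseudoforests in a random graph

**Theorem 3.3.** *For every $n\ge2$ there is an $n$-point metric $d$ with the following properties. Here $Q$ is any nonempty subset, and $\lambda(Q)=\log n/\log(2n/|Q|)$.*

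1. *$\operatorname{dist}(d^Q\hookrightarrow\ell_1)=O(\lambda(Q))$, while $\operatorname{dist}(d\hookrightarrow\ell_1)=\Omega(\log n)$. The lower bound also holds with NEG in place of $\ell_1$.*
2. *$\operatorname{dist}(\sqrt{d^Q}\hookrightarrow\ell_2)=O(\sqrt{\lambda(Q)})$, while $\operatorname{dist}(\sqrt d\hookrightarrow\ell_2)=\Omega(\sqrt{\log n})$.*

*In particular, if $0<\delta\le1$ and $|Q|\le n^{1-\delta}$, the two local distortions are $O(1/\delta)$ and $O(1/\sqrt\delta)$.*

The proof rests on two lemmas, one supplying the graph and the other the embedding. We deduce the theorem from them before proving them.

**Lemma 3.4.** *For every $n\ge2$ there is a 20-regular graph $G$ on $n$ vertices such that:*

1. *every set of $k\le n/2$ vertices is joined to its complement by at least $k$ edges;*
2. *every set of $k$ vertices, $1\le k<n$, spans at most $\big(1+\frac{14}{\log(n/k)}\big)k$ edges.*

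**Lemma 3.5.** *Let $L\ge1$ be an integer, and let $H$ be a graph in which, for every $k$, any $k$ vertices span at most $(1+1/L)k$ edges. Then there is an $\ell_1$ metric $\rho$ on $V(H)$ with*
$$\tfrac12\min\{d_H,L\}\le\rho\le2\min\{d_H,L\}.$$

*Proof of Theorem 3.3.* Take $G=(V,E)$ from Lemma 3.4, so that $|E|=10n$, and let $d=d_G$. A ball of radius $r$ has at most $21^r$ vertices. By property 1, a ball with at most $n/2$ vertices grows by a factor of at least $21/20$ when its radius increases by one. Hence any two balls of some radius $O(\log n)$ intersect, and $G$ is connected with diameter $D=O(\log n)$.

*The local bounds.* Let $L=\lfloor\frac1{19}\log(n/|Q|)\rfloor$. If $L=0$, then $\lambda(Q)=\Omega(\log n)$. The equilateral metric, which is in $\ell_1$, then gives distortion at most $D=O(\lambda(Q))$.

Suppose that $L\ge1$, and let $H$ be the subgraph induced by the vertices within distance $L$ of $Q$. It has at most $2^{5L}|Q|\le2^{-14L}n$ vertices. By property 2, it satisfies the hypothesis of Lemma 3.5.

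Every path of length at most $L$ that starts in $Q$ lies in $H$, so $\min\{d_H,L\}=\min\{d,L\}$ on $Q$. This truncation distorts $d$ by a factor of at most $\max\{1,D/L\}$. Therefore
$$\operatorname{dist}(d^Q\hookrightarrow\ell_1)\le4\max\{1,D/L\}=O(\lambda(Q)).$$
Taking square roots gives the local bound in item 2.

*The global bounds.* If $|S|\le n/2$, property 1 gives
$$\sum_{x,y\in V}\delta_S(x,y)=2|S|(n-|S|)\le2n\sum_{uv\in E}\delta_S(u,v).$$
Since $\delta_S=\delta_{V\setminus S}$, the inequality between the two sums holds for every cut metric, and by linearity for every $\ell_1$ metric $\rho$. Thus
$$\frac1{n^2}\sum_{x,y\in V}\rho(x,y)\le20\max_{uv\in E}\rho(u,v).\tag{1}$$

Put $R=\lfloor\log_{21}(n/2)\rfloor+1=\Omega(\log n)$. At least half of the ordered pairs of vertices are at distance at least $R$. So if $\alpha\in\{1,\frac12\}$ and an $\ell_1$ metric $\rho$ satisfies $d^\alpha\le\rho\le Kd^\alpha$, then (1) gives $K\ge R^\alpha/40$.

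The case $\alpha=1$ is the lower bound for $\ell_1$. The case $\alpha=\frac12$ is the lower bound in item 2, because $\ell_2$ metrics are $\ell_1$ metrics. Squaring that bound gives the bound for NEG. ∎

*Proof of Lemma 3.4.* Choose independent uniformly random permutations $\pi_1,\dots,\pi_{10}$ of an $n$-element set. For each $v$ and $j$, put an edge from $v$ to $\pi_j(v)$. Forgetting directions gives a 20-regular graph.

Exactly $10k$ edges start in a given $k$-set $S$. Reveal any $t$ specified edges among them one at a time. If all the previous ones ended in $S$, the next does so with probability $(k-s)/(n-s)\le k/n$, where $s$ is the number already revealed from the same permutation. Hence
$$\Pr[\text{some $k$-set spans at least $t$ edges}]\le\binom nk\binom{10k}t\Big(\frac kn\Big)^t\le e^k\binom{10k}t\Big(\frac kn\Big)^{t-k}.\tag{2}$$

For property 1, take $1\le k\le n/2$ and $t=9k$. Since $\binom{10k}{9k}\le(10e)^k$, the bound (2) is at most $(10e^2/2^8)^k<(3/10)^k$. If a $k$-set spans fewer than $9k$ edges, then more than $k$ edges leave it.

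For property 2, take $1\le k<n$, and let $t$ be the least integer exceeding $k+14k/\log(n/k)$. Then $(k/n)^{t-k}\le2^{-14k}$ and $\binom{10k}t\le2^{10k}$, so (2) is at most $(e/16)^k<(1/5)^k$.

Summing over $k$, the probability that either property fails is at most $\frac37+\frac14<1$. ∎

Lemma 3.5 follows from the next two claims.

**Claim 3.6.** *Under the hypothesis of Lemma 3.5, $H$ has spanning subgraphs $F_1,\dots,F_L$, each a pseudoforest, such that every edge of $H$ is missing from at most one of them.*

*Proof.* For each edge $f$ with ends $u,v$ and each $i\in\{1,\dots,L\}$, form the set
$$A_{f,i}=\{(u,i),\ (v,i),\ f\}.$$
A subfamily of these sets is specified by edge sets $E_1,\dots,E_L$, and it has $N=\sum_i|E_i|$ members. By hypothesis, the edges of $E_i$ touch at least $\frac L{L+1}|E_i|$ vertices. Also $|\bigcup_iE_i|\ge N/L$. The union of the subfamily therefore has at least $\frac L{L+1}N+\frac1LN\ge N$ elements, and Hall's theorem provides distinct representatives.

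Put $f$ in $F_i$ unless $A_{f,i}$ is represented by $f$ itself. For a given $f$, this exception occurs for at most one $i$. The representatives assign to each edge of $F_i$ one of its ends, and different edges receive different ends. So no component of $F_i$ has more edges than vertices, and $F_i$ is a pseudoforest. ∎

**Claim 3.7.** *If $F$ is a pseudoforest and $L>0$, then $1-e^{-d_F/L}$ is an $\ell_1$ metric.*

*Proof.* Subdivide every edge once, so that all cycles have even length. Partition the new edges into classes: two opposite edges of a cycle form one class, and an edge on no cycle forms a class by itself. Keep each class independently with probability $e^{-1/(2L)}$, and delete it otherwise.

Let $x,y$ be vertices in the same component of $F$, and let $P$ be a shortest path between them in the subdivided graph. It uses at most half of the cycle of that component, if there is one. Its $2d_F(x,y)$ edges thus lie in distinct classes, and $P$ survives with probability $e^{-d_F(x,y)/L}$.

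There is at most one other path from $x$ to $y$. It has the same edges off the cycle, and it uses the complementary arc, which contains the opposite of every cycle edge of $P$. So it survives only if $P$ does.

Consequently, the partition into surviving components separates $x$ from $y$ with probability exactly $1-e^{-d_F(x,y)/L}$. This also holds when $d_F(x,y)=\infty$. ∎

*Proof of Lemma 3.5.* Take $F_1,\dots,F_L$ from Claim 3.6. By Claim 3.7,
$$\rho=\sum_{i=1}^L\big(1-e^{-d_{F_i}/L}\big)$$
is an $\ell_1$ metric, and clearly $\rho\le L$. For the two ends of an edge of $H$, each $F_i$ containing that edge contributes at most $1/L$. There is at most one other $F_i$, and it contributes at most 1. Thus $\rho\le2$ on edges, and $\rho\le2d_H$ by the triangle inequality.

Conversely, $d_{F_i}\ge d_H$ for all $i$. By concavity,
$$\rho\ge L\big(1-e^{-d_H/L}\big)\ge(1-1/e)\min\{d_H,L\}\ge\tfrac12\min\{d_H,L\}.\qquad∎$$

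## 4. Concluding remarks

For $m\le n/2$, it is shown in [5] that local distortion $\gamma$ on all $m$-point subsets implies global distortion $O(\gamma\log(n/m))$ in $\ell_1$. For this target class, that bound is stronger than Theorem 3.1. It also shows that the worst-case local bound in item 1 of Theorem 3.3 is optimal, up to a constant factor, at every subset size $m\le n/2$. We make no claim of optimality for item 2.

Lemma 3.5 loses a constant factor, which is harmless for Theorem 3.3. It does not give the further results of [5] in which small subspaces embed isometrically or almost isometrically. It would be interesting to know whether pseudoforests can shorten those proofs as well.
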